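\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{On the Limit Law of HalpernSGD at the Critical Anchor Schedule\\ for Definable Convex Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

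\begin{document}
\maketitle

\begin{abstract}
At the classical schedule $\eps_n=n^{-1/2}$, $\alpha_n=1/(n+2)$, the anchor and the noise of HalpernSGD have the same strength. We determine what the iterates do in this regime, and for plain SGD with the same steps. The objective is convex on $\R^d$, with Lipschitz gradient and nonempty solution set $S$. The noise is unbiased, satisfies a conditional moment bound of order $p>2$, and has a Lipschitz covariance factor. If the objective is definable in an o-minimal structure, the time-rescaled iterates started near $S$ converge to a reflected diffusion on $S$ with a noise-induced drift. Neither the minimum nor the noise has to be nondegenerate. Under an ergodicity condition, which is automatic for convex finite sums at the classical schedule, the last iterate converges in distribution. The limit is explicit for isotropic noise. Without definability, convergence in distribution can fail for a $C^\infty$ convex function of two variables.
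\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f\colon\R^d\to\R$ be a convex function with $L$-Lipschitz gradient whose set $S$ of minimizers is nonempty, and fix an anchor $u\in\R^d$. HalpernSGD is the recursion
\begin{equation}\label{eq:sgd}
 X_{n+1}=\alpha_nu+(1-\alpha_n)\bigl(X_n-\eps_n(\nabla f(X_n)+U_n)\bigr),
\end{equation}
where $U_n$ is the oracle error. Colao and Foglia~\cite{CF} proved almost sure convergence to the projection $P_S(u)$ under summability of the scaled errors, and also for $\eps_n=n^{-1/2}$, $\alpha_n=(\log n)/n$ under a moment bound of order $p>4$. Their sharpest explicit rate for the objective, however, holds at the classical schedule
\begin{equation}\label{eq:classical}
 \eps_n=n^{-1/2},\qquad \alpha_n=1/(n+2)\qquad\text{for large }n,
\end{equation}
whose scaling is also used in~\cite{AMW}. At this schedule the behavior of the iterates was left undetermined. The pull of the anchor, of order $\alpha_n$, is now comparable with the injected variance, of order $\eps_n^2$. We consider all deterministic $\eps_n>0$ and $\alpha_n\in[0,1)$ with
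\begin{equation}\label{eq:regime}
 \eps_n\to0,\qquad \sum_n\eps_n^2=\infty,\qquad
 \frac{\eps_{n+1}}{\eps_n}=1+O(\eps_n^2),\qquad
 \frac{\alpha_n}{\eps_n^2}\to\lambda\in[0,\infty).
\end{equation}
This includes \eqref{eq:classical}, with $\lambda=1$, and plain SGD with steps $cn^{-\gamma}$, $0<\gamma\le1/2$, with $\lambda=0$.

Suppose that the noise is unbiased, with a conditional moment bound of order $p>2$ and covariance $\sigma\sigma^*$, where $\sigma$ is Lipschitz (Assumption~\ref{ass:noise}). Suppose also that $f$ is definable in an o-minimal structure, for instance semialgebraic. We prove that, on the clock $\sum_{k<n}\eps_k^2$, iterates started near $S$ converge in law to the solution of
\begin{equation}\label{eq:limit}
 dZ\in-A(Z)\,ds-\lambda(Z-u^\parallel)\,ds+\sigma^\parallel(Z)\,dW,\qquad Z\in S
\end{equation}
(Theorems~\ref{thm:tame} and~\ref{thm:process}). The symbol $\parallel$ denotes the component parallel to $S$. The operator $A$ is maximal monotone after adding a multiple of the identity. It contains both the reflection at the relative boundary of $S$ and the drift created by the noise transversal to $S$.

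If in addition $\lambda>0$ and $\sigma$ is constant on $S$, or if the ellipticity condition (E2) below holds, then $X_n$ converges in distribution to the unique invariant law of \eqref{eq:limit} (Theorem~\ref{thm:law}). For uniformly sampled finite sums of smooth convex functions at the schedule \eqref{eq:classical}, all the noise hypotheses are automatic (Corollary~\ref{cor:sum}). Definability cannot be replaced by $C^\infty$ smoothness (Example~\ref{ex:counter}).

The standard description of SGD along a set of minimizers~\cite{Kat,LWA} requires a smooth manifold with a nondegenerate transversal Hessian. For a convex function, $S$ may have a boundary and corners, and $f$ may grow at several different rates away from it. With anisotropic noise there is no Gibbs formula either. We replace these structures by the monotonicity of $\nabla f$, combining Minty's device~\cite{Minty} with a stochastic form of the perturbed test function method~\cite{Evans}. The resulting averaging theorem is then used a second time, in an induction over the transversal scales, to prove that the drift $A$ exists. Section~\ref{sec:comparison} discusses earlier work.

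\section{Preliminaries}\label{sec:prelim}

We normalize $0\in S$ and $\min f=0$, and assume $S\ne\{0\}$, since otherwise there is nothing to select. For \eqref{eq:sgd} we set $E=\operatorname{span}S$ and $D=\operatorname{ri}S$. In the abstract statements, $E$ is any nonzero subspace and $D$ is any nonempty open convex subset of $E$. We write $x=(x^\parallel,x^\perp)=(z,y)\in E\times E^\perp$, identify $z$ with $(z,0)$, and split the rows of matrices in the same way. Matrices carry the Frobenius norm, and $\Rightarrow$ denotes convergence in law. We use the Baillon--Haddad inequality
\begin{equation}\label{eq:coco}
 \inner{\nabla f(x)-\nabla f(x')}{x-x'}\ge L^{-1}\norm{\nabla f(x)-\nabla f(x')}^2.
\end{equation}

Let $(\F_n)$ be a filtration, $\E_n=\E[\,\cdot\mid\F_n]$, and $X_0\in L^2(\F_0)$.

\begin{assumption}\label{ass:noise}
The error $U_n$ is $\F_{n+1}$-measurable. There are $p>2$, $C_p<\infty$, and a Lipschitz map $\sigma\colon\R^d\to\R^{d\times d'}$, bounded on $S$, such that
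\[
 \E_nU_n=0,\qquad \E_n[U_nU_n^*]=\sigma(X_n)\sigma(X_n)^*,\qquad
 \E_n\norm{U_n}^p\le C_p(1+f(X_n))^{p/2}.
\]
\end{assumption}

When $\eps_n$ is small and $\alpha_n=O(\eps_n^2)$, convexity and \eqref{eq:coco} give, as in~\cite{CF},
\begin{equation}\label{eq:dissip}
 \E_n\norm{X_{n+1}}^2\le(1-\alpha_n)\norm{X_n}^2-\tfrac12\eps_nf(X_n)+C\eps_n^2.
\end{equation}

Call $A\colon E\rightrightarrows E$ \emph{admissible} if $D\subset\dom A\subset\overline D$ and $A+\omega I$ is maximal monotone for some $\omega\ge0$. Let $D_A$ be the set of points of $D$ at which $A$ is single-valued. Then $D\setminus D_A$ is Lebesgue null, $A$ is continuous at each point of $D_A$, and for every dense $Q\subset D_A$,
\begin{equation}\label{eq:structure}
 A(z)=\overline{\operatorname{conv}}\{\lim_i A(z_i):z_i\in Q,\ z_i\to z\}+N_{\overline D}(z),\qquad z\in\overline D,
\end{equation}
where $N_{\overline D}$ is the normal cone~\cite[Theorems 12.66 and 12.67]{RW}. Moreover, a graph over a dense subset of $D$ that becomes monotone after adding $\omega I$ has exactly one admissible extension. Existence is~\cite[Corollaire 2.1]{Brezis}. Two extensions agree almost everywhere by continuity, and hence everywhere by \eqref{eq:structure}.

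A solution of $dZ\in-A(Z)\,ds+b(Z)\,ds+\varsigma(Z)\,dW$ is a continuous adapted pair $(Z,K)$ such that $Z\in\overline D$, $K$ has finite variation, $K(0)=0$, $dZ=-dK+b\,ds+\varsigma\,dW$, and
\begin{equation}\label{eq:VI}
 \int_s^t\inner{Z-z}{dK-a\,dr}+\omega\int_s^t\norm{Z-z}^2dr\ge0
 \qquad\text{for all }s<t,\ a\in A(z).
\end{equation}
For admissible $A$ and Lipschitz $b,\varsigma$, C\'epa~\cite{Cepa} proved strong existence and pathwise uniqueness from every initial point in $\overline D$. He also showed that two pairs satisfying \eqref{eq:VI} obey
\begin{equation}\label{eq:pair}
 \inner{Z-Z'}{dK-dK'}\ge-\omega\norm{Z-Z'}^2ds .
\end{equation}

\emph{Definable} means definable in a fixed o-minimal expansion of the real field~\cite{vdD}. This covers semialgebraic functions and functions built from them with $\exp$ and $\log$. Apart from the closure properties of definability, we use one fact: a definable function of $\beta$ has a limit in $[-\infty,\infty]$ as $\beta\to\infty$. Applied to distance functions, it shows that a definable family of closed sets converges in the Painlev\'e--Kuratowski sense.

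\section{The averaged force}\label{sec:force}

On the clock $\sum\eps_k^2$, the iterates see the potential $\beta f$ with $\beta=1/\eps_n\to\infty$. The induction in Section~\ref{sec:tame} requires a wider class of potentials.

\begin{definition}
A sequence of nonnegative convex functions $\phi_j$ on $E\times E^\perp$, each with Lipschitz gradient, \emph{collapses onto} $D$ if
\begin{itemize}
\item[(C1)] every point of $D$ is the limit of points $q_j\in\R^d$ with $\sup_j\phi_j(q_j)<\infty$;
\item[(C2)] $\phi_j\to\infty$ uniformly on compact subsets of $\R^d\setminus\overline D$;
\item[(C3)] the $\phi_j$ are uniformly bounded on some ball of $E$ contained in $D$.
\end{itemize}
The same definition applies to families indexed by $\beta\to\infty$.
\end{definition}

Thus $\beta f$ collapses onto $\operatorname{ri}S$. In Sections~\ref{sec:force}--\ref{sec:tame}, $(\phi_j)$ collapses onto $D$, and $\sigma_j$ are uniformly bounded $\Lambda$-Lipschitz matrix fields converging uniformly to $\sigma$. We put $\omega=\Lambda^2/2$. For $z\in D$, the \emph{frozen diffusion} on $E^\perp$ is
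\begin{equation}\label{eq:frozen}
 dY=-\nabla_y\phi_j(z,Y)\,ds+\sigma_j^\perp(z)\,dW .
\end{equation}
If $\mu_j$ is a stationary law of \eqref{eq:frozen}, the \emph{force} of $(\phi_j,\sigma_j)$ at $z$ is
\[
 a_j(z)=\int\nabla_z\phi_j(z,y)\,\mu_j(dy).
\]

\begin{lemma}\label{lem:frozen}
Let $z\in D$. There are $r_0,M>0$, points $y_j\to0$, and linear maps $B_j\colon E\to E^\perp$ with $B_j\to0$ such that, for large $j$ and all $y$, the vector $g=\nabla\phi_j(z,y)$ satisfies
\begin{equation}\label{eq:shear}
 \phi_j(z,y)+r_0\norm{g^\parallel+B_j^*g^\perp}\le M+\inner{g^\perp}{y-y_j}.
\end{equation}
For large $j$, stationary laws $\mu_j$ exist, and every choice of them satisfies
\begin{equation}\label{eq:conc}
 \int\norm{y-y_j}^2\bigl(1+\phi_j(z,y)\bigr)\,d\mu_j\to0,\qquad \int g^\perp d\mu_j=0 .
\end{equation}
The force $a_j(z)$ is independent of this choice and bounded in $j$. For $z,z'\in D$ and large $j$,
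\begin{equation}\label{eq:mono}
 \inner{a_j(z)-a_j(z')}{z-z'}\ge-\tfrac12\norm{\sigma_j^\perp(z)-\sigma_j^\perp(z')}^2\ge-\omega\norm{z-z'}^2.
\end{equation}
\end{lemma}

\begin{proof}
Take a simplex in $D$ with $z$ in its interior, and approximate its vertices as in (C1). The affine hull of the approximating points is the graph of a map $z'\mapsto y_j+B_j(z'-z)$ with $y_j\to0$ and $B_j\to0$. By convexity, $\phi_j\le M$ on the part of this graph above a fixed ball $\norm{z'-z}\le r_0$. The gradient inequality at $(z,y)$, maximized over that ball, is \eqref{eq:shear}.

Since $\phi_j(z,y_j)\le M$, condition (C2) and convexity give
\begin{equation}\label{eq:wall}
 \inf_{\norm{y-y_j}\ge\eta}\phi_j(z,y)\to\infty\qquad\text{for every }\eta>0.
\end{equation}
By \eqref{eq:shear}, the generator $\mathcal L$ of \eqref{eq:frozen} satisfies
$\mathcal L\norm{y-y_j}^4\le4\norm{y-y_j}^2(C-\phi_j(z,y))$. For large $j$, the Lyapunov criterion therefore gives a stationary law, and shows that every stationary law satisfies
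\[
 \int\norm{y-y_j}^2\phi_j(z,y)\,d\mu_j\le C\int\norm{y-y_j}^2d\mu_j<\infty .
\]
With \eqref{eq:wall}, this proves the first part of \eqref{eq:conc}. It\^o's formula for $y$ and $\norm{y-y_j}^2$ gives
\begin{equation}\label{eq:virial}
 \int g^\perp d\mu_j=0,\qquad \int\inner{g^\perp}{y-y_j}\,d\mu_j=\tfrac12\norm{\sigma_j^\perp(z)}^2 .
\end{equation}
Integrating \eqref{eq:shear} now bounds $a_j(z)$.

Run the frozen diffusions $Y,Y'$ at $z,z'$ from stationary laws with the same Brownian motion, and let $g,g'$ be the gradients along them. Then
\[
 \E\int_0^T\inner{Y-Y'}{g^\perp-g'^\perp}\,ds\le\tfrac12\E\norm{Y(0)-Y'(0)}^2+\tfrac T2\norm{\sigma_j^\perp(z)-\sigma_j^\perp(z')}^2 .
\]
By monotonicity of $\nabla\phi_j$, the left side is at least $-T\inner{a_j(z)-a_j(z')}{z-z'}$. Letting $T\to\infty$ gives \eqref{eq:mono}. If $z=z'$, cocoercivity gives $\int_0^\infty\E\norm{g-g'}^2ds<\infty$. As $\E(g-g')$ is constant in time, it vanishes, so the choice of $\mu_j$ is immaterial.
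\end{proof}

We write $a_j\to A$ if $A$ is admissible and $a_j(z)\to A(z)$ for every $z\in D_A$.

\begin{lemma}\label{lem:compact}
If $(a_j)$ converges on a dense subset of $D$, then $a_j\to A$ for a unique $A$, and $A+\omega I$ is maximal monotone. Every subsequence of $(a_j)$ has a further subsequence with this property.
\end{lemma}

\begin{proof}
By \eqref{eq:mono}, the limit on the dense set has an admissible extension $A$. If $a$ is a cluster point of $a_j(z)$, adjoining $(z,a)$ to the limit graph preserves the inequality with $\omega$. Uniqueness of the extension gives $a\in A(z)$. Since $a_j(z)$ is bounded, it converges when $z\in D_A$. The last claim follows by a diagonal argument.
\end{proof}

For the potential $\beta f$ we denote the force by $a_\beta$. It depends only on $\sigma|_S$, so it is defined under Assumption~\ref{ass:noise}. Here we may take $y_j=0$ and $B_j=0$. Convexity gives $\inner{\nabla_zf(z,y)}{z'-z}\le\inner{\nabla_yf(z,y)}{y}$ for $z'\in S$, so \eqref{eq:virial} yields
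\begin{equation}\label{eq:barrier}
 \inner{a_\beta(z)}{z'-z}\le\tfrac12\norm{\sigma^\perp(z)}^2,\qquad z\in D,\ z'\in S.
\end{equation}

\section{Stochastic averaging}\label{sec:averaging}

Let $b\colon\R^d\to\R^d$ be Lipschitz. Let $\kappa_j>0$ be deterministic measurable functions with $\kappa_j(0)=1$ and
\begin{equation}\label{eq:kappa}
 |\log\kappa_j(s)-\log\kappa_j(t)|\le C|s-t|+o(1)
\end{equation}
uniformly in $s,t$. For each fixed $s$, the sequence $\kappa_j(s)\phi_j$ also collapses onto $D$.

\begin{theorem}\label{thm:avg}
Suppose that, for every $s\ge0$, the forces of $(\kappa_j(s)\phi_j,\sigma_j)$ converge to the same $A$. Let $\widehat X^j=(Z^j,Y^j)$ solve
\[
 d\widehat X^j=-\kappa_j(s)\nabla\phi_j(\widehat X^j)\,ds+b(\widehat X^j)\,ds+\sigma_j(\widehat X^j)\,dW,
\]
with $\widehat X^j(0)\Rightarrow Z(0)\in\overline D$. Then $\widehat X^j\Rightarrow Z$ in $C([0,\infty);\R^d)$, where
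\[
 dZ\in-A(Z)\,ds+b^\parallel(Z)\,ds+\sigma^\parallel(Z)\,dW .
\]
\end{theorem}

\begin{proof}
We work on $[0,T]$. By conditioning on the initial value, we may assume that it is bounded uniformly in $j$. Put $G=\kappa_j\nabla\phi_j(\widehat X^j)$ and $K^j(t)=\int_0^tG^\parallel dr$.

\smallskip\noindent\emph{Step 1: energy bounds.}
For $q\in\R^d$, It\^o's formula gives
\begin{equation}\label{eq:energy}
 \tfrac12d\norm{\widehat X^j-q}^2+\inner{G}{\widehat X^j-q}\,ds=dR^j_q:=\inner{\widehat X^j-q}{b\,ds+\sigma_j\,dW}+\tfrac12\norm{\sigma_j}^2ds.
\end{equation}
Let $q$ and $r_0$ be the center and radius of the ball in (C3). Convexity gives
$\inner{\nabla\phi_j(x)}{x-q}\ge\phi_j(x)+r_0\norm{\nabla_z\phi_j(x)}-C$. The inequalities of Gronwall and Burkholder then yield
\begin{equation}\label{eq:apriori}
 \E\sup_{s\le T}\norm{\widehat X^j}^2+\E\int_0^T\phi_j(\widehat X^j)\,ds+\E|K^j|_T\le C,
\end{equation}
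where $|K^j|_T$ is the total variation. In particular, $(R^j_{q_j})$ is tight in $C[0,T]$ for every bounded sequence $(q_j)$.

\smallskip\noindent\emph{Step 2: tightness.}
Fix $R,\eta>0$. Choose a finite set $Q_0\subset D$ within distance $\eta$ of every point of $\overline D$ of norm at most $R+\eta$. Approximate each $q\in Q_0$ by points $q_j$ as in (C1), so that $\inner{G}{\widehat X^j-q_j}\ge-C$. By \eqref{eq:energy}, there is $h>0$ such that, for large $j$ and with probability at least $1-\eta$,
\[
 \norm{\widehat X^j(t)-q_j}^2\le\norm{\widehat X^j(s)-q_j}^2+\eta^2
 \qquad\text{for all }q\in Q_0,\ 0\le t-s\le2h.
\]
By (C2) and \eqref{eq:apriori}, with probability tending to one, the set of times at which $\norm{\widehat X^j}\le R$ and $\dist(\widehat X^j,D)>\eta$ has measure less than $h$ and does not contain $0$.

Suppose both events occur and $\sup\norm{\widehat X^j}\le R$. Each $t$ is then preceded, by at most $h$, by a time at which $\widehat X^j$ lies within $3\eta$ of some $q_j$. It stays within $4\eta$ of that point on $[t,t+h]$. Hence $(\widehat X^j)$ and $(K^j)$ are tight in the uniform topology, and $\sup_{s\le T}\dist(\widehat X^j,D)\to0$ in probability. In particular, $Y^j\to0$ uniformly in probability.

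\smallskip\noindent\emph{Step 3: comparison with a frozen diffusion.}
Fix $z\in D_A$, $a=A(z)$, and $s<t\le T$. Set
\[
 J_j=\int_s^t\inner{Z^j-z}{dK^j-a\,dr}+\omega\int_s^t\norm{Z^j-z}^2dr .
\]
We show that the negative part of $J_j$ tends to zero in probability. Divide $[s,t)$ into intervals $I_i=[t_i,t_{i+1})$ of equal length $\delta$. On $I_i$ put $\varrho(r)=\kappa_j(r)/\kappa_j(t_i)=1+O(\delta)+o(1)$, and let
\[
 d\overline Y=-\kappa_j(r)\nabla_y\phi_j(z,\overline Y)\,dr+\sqrt{\varrho(r)}\,\sigma_j^\perp(z)\,dW .
\]
Draw $\overline Y(t_i)$, independently of everything else, from a stationary law of the frozen diffusion for $\kappa_j(t_i)\phi_j$. On $I_i$, the process $\overline Y$ is a deterministic time change of that diffusion. Its marginal law is therefore constant, and $\E\norm{\overline Y(r)}^2\to0$ by \eqref{eq:conc}.

Let $g=\kappa_j\nabla\phi_j(z,\overline Y)$. Monotonicity gives
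\[
 \inner{Z^j-z}{G^\parallel-g^\parallel}\ge-\inner{Y^j-\overline Y}{G^\perp-g^\perp}.
\]
Apply It\^o's formula to $\frac12\norm{Y^j-\overline Y}^2$ on each $I_i$. For fixed $\delta$, the endpoint terms, the term containing $b^\perp$, and the stochastic integral tend to zero in probability. What remains is the integral of
\[
 \tfrac12\norm{\sigma_j^\perp(\widehat X^j)-\sqrt\varrho\,\sigma_j^\perp(z)}^2\le\omega\norm{Z^j-z}^2+C\delta+o_\PP(1).
\]
Consequently,
\begin{equation}\label{eq:J}
 J_j\ge\int_s^t\inner{Z^j-z}{de_j}-C\delta-o_\PP(1),\qquad e_j(r)=\int_s^r(g^\parallel-a)\,dr'.
\end{equation}

\smallskip\noindent\emph{Step 4: a law of large numbers.}
Let $\widetilde g=g^\parallel+B_j^*g^\perp$, with $B_j$ from Lemma~\ref{lem:frozen}. By \eqref{eq:shear} and It\^o's formula for $\norm{\overline Y-y_j}^2$,
\[
 \int_{I_i}\norm{\widetilde g}\,dr\le C\delta+o_{L^1}(1),\qquad \E\sup_{I_i}\norm{\overline Y}^2\le C,
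\]
with $C$ independent of $\delta$. The vectors $\int_{I_i}\widetilde g\,dr$ are independent because of the restarts. By \eqref{eq:conc} and the hypothesis on the forces, their means are $\delta a+O(\delta^2)+o(1)$. Projecting them onto the ball of radius $C\delta$ changes them by $o_{L^1}(1)$. There are $O(1/\delta)$ of them, so Doob's inequality bounds the expected maximum of their centered partial sums by $C\sqrt\delta+o(1)$.

For fixed $\delta$, the equation of $\overline Y$ shows that $\E\sup_r\norm{\int_s^rg^\perp}$ is bounded in $j$. Since $B_j\to0$, we obtain
\[
 \limsup_j\E\sup_{s\le r\le t}\norm{e_j(r)}\le C\sqrt\delta .
\]
Integration by parts gives
\[
 \int_s^t\inner{Z^j-z}{de_j}=\inner{Z^j(t)-z}{e_j(t)}-\int_s^t\inner{e_j}{-dK^j+b^\parallel dr+\sigma_j^\parallel dW}.
\]
By \eqref{eq:apriori}, this tends to zero in probability when $j\to\infty$ and then $\delta\to0$. As $J_j$ does not depend on $\delta$, the claim of Step 3 follows from \eqref{eq:J}.

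\smallskip\noindent\emph{Step 5: identification.}
Take a subsequence along which $(\widehat X^j,K^j,W,|K^j|_T)$ converges in law. The limit satisfies $Z\in\overline D$ and $dZ=-dK+b^\parallel ds+\sigma^\parallel dW$~\cite{KP}, with $K$ continuous and of finite variation. Stieltjes integrals converge under uniform convergence with bounded variations. Hence \eqref{eq:VI} holds almost surely for all $s<t$ and all $z$ in a countable dense subset of $D_A$.

For a fixed outcome, the set of pairs $(z,a)$ satisfying \eqref{eq:VI} for all $s<t$ is closed and is convex in $a$. It is stable under adding $N_{\overline D}(z)$ to $a$, because $Z\in\overline D$. By \eqref{eq:structure}, it contains the graph of $A$. Thus every limit solves the stated equation, and uniqueness completes the proof.
\end{proof}

\section{Definability as a non-oscillation condition}\label{sec:tame}

Lemma~\ref{lem:compact} gives subsequential limits of the force. To show that they coincide, we magnify the widest transversal directions until they become tangential. This lowers the codimension without changing the original force.

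\begin{theorem}\label{thm:tame}
Let $(\phi_\beta)$ be a definable family collapsing onto $D$. Let $\sigma_\beta\to\sigma$ be as in Section~\ref{sec:force}, not necessarily definable. Then the forces of $(\phi_\beta,\sigma_\beta)$ converge as $\beta\to\infty$. In particular, if $f$ is definable and $\sigma$ is Lipschitz and bounded on $S$, then $a_\beta\to A$ for an admissible $A$.
\end{theorem}

\begin{proof}
We use induction on $k=\dim E^\perp$. If $k=0$, the force $\nabla\phi_\beta(z)$ is bounded and definable in $\beta$, so it converges. Let $k\ge1$. Without changing the force, replace $\sigma_\beta(z,y)$ by the field with tangential part $0$ and transversal part $\sigma_\beta^\perp(z)$.

For $w>0$ and an orthogonal map $O$ of $E^\perp$,
\begin{equation}\label{eq:invariance}
 \bigl(\phi(z,wOy),\,O^*\sigma^\perp\bigr)\ \text{ and }\ \bigl(\phi(z,y),\,\sigma^\perp\bigr)\ \text{ have the same force.}
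\end{equation}
Indeed, if $Y$ is a frozen diffusion for the second pair, then $w^{-1}O^*Y(w^2s)$ is one for the first.

\smallskip\noindent\emph{Step 1: magnification.}
By (C3), $\phi_\beta\le M$ on a ball $B\subset D$ with center $z_0$. Put
\[
 w_\beta=\max\{\norm y:\phi_\beta(z_0,y)\le M+1\},\qquad \psi_\beta(z,y)=\phi_\beta(z,w_\beta y).
\]
Then $w_\beta>0$, and $w_\beta\to0$ by (C2) and convexity. The convex set $C_\beta=\{y:\psi_\beta(z_0,y)\le M+1\}$ lies in the unit ball and contains $0$ and a unit vector. For every $R$ there is $\theta>0$, independent of $\beta$, such that
\begin{equation}\label{eq:confine}
 \norm z\le R,\quad\psi_\beta(z,y)\le R\quad\Longrightarrow\quad\theta y\in C_\beta .
\end{equation}
To see this, take $\theta\le1/R$ so small that $z_0=\theta z+(1-\theta)z'$ with $z'\in B$, and use convexity.

By definability, $C_\beta$ converges to a compact set whose span $F$ is nonzero. Choose a basis $e^1,\dots,e^l$ of $F$ in this limit set, and let $e^i_\beta\to e^i$ be the projections of the $e^i$ onto $C_\beta$. The Gram--Schmidt procedure gives definable orthogonal maps $O_\beta\to I$ taking $F$ onto the span of the $e^i_\beta$. Replace $\psi_\beta(z,y)$ by $\psi_\beta(z,O_\beta y)$ and $\sigma_\beta^\perp$ by $O_\beta^*\sigma_\beta^\perp$. After this rotation, $e^i_\beta\in F$.

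The epigraphs of $\psi_\beta$ converge to the epigraph of a convex function $\psi$. By \eqref{eq:confine}, $\dom\psi\subset E_1:=E\times F$. Moreover, $\psi_\beta\le M+1$ on the convex hull of $B$ and the points $(z_0,e^i_\beta)$, and this hull contains a fixed ball of $E_1$ for large $\beta$. Thus $(\psi_\beta)$ collapses onto the interior of $\dom\psi$ in $E_1$: (C1) and (C2) follow from convergence of the epigraphs, and (C3) was just checked. Likewise, for each fixed $\eta>0$, the definable family
\[
 \psi_\beta^\eta(z,y)=\psi_\beta(z,y/\eta)
\]
collapses onto an open convex subset of $E_1$. Since $\dim E_1^\perp<k$, its forces relative to $E_1$ converge.

\smallskip\noindent\emph{Step 2: the limit for fixed $\eta$.}
For $z\in D$, let $y_\beta(z)$ be the minimizer of $\psi_\beta(z,\cdot)$ of least norm. The minimum value is bounded in $\beta$ by Lemma~\ref{lem:frozen}. Hence $y_\beta(z)$ is bounded by \eqref{eq:confine}, and it converges because it is definable. Fix $z\in D$, and let $\widehat X^{\beta,\eta}$ solve
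\[
 d\widehat X=-\nabla\psi_\beta^\eta(\widehat X)\,ds+\sigma_\beta(\widehat X)\,dW,\qquad \widehat X(0)=(z,\eta y_\beta(z)).
\]
The initial points converge to a point in the domain of the limit of $\psi_\beta^\eta$. By Theorem~\ref{thm:avg}, applied with $E_1$, the law of $\widehat X^{\beta,\eta}$ converges as $\beta\to\infty$ for each fixed $\eta$.

\smallskip\noindent\emph{Step 3: comparison of two subsequences.}
Suppose that the forces of $\phi_\beta$ converge to $A$ along $(\beta_j)$ and to $A'$ along $(\beta_j')$. By Step 2, we may thin both sequences so that the laws of $\widehat X^{\beta_j,1/j}$ and $\widehat X^{\beta_j',1/j}$ are within $1/j$ in the Prokhorov metric.

The sequence $\psi_{\beta_j}^{1/j}$ collapses onto the original set $D\subset E$. Condition (C3) holds on $B$, and the points $(z',y_{\beta_j}(z')/j)$ give (C1). For (C2), suppose that its values at points $(z_j,y_j)\to(\bar z,\bar y)$ are bounded along a subsequence. Then $jy_j$ is bounded by \eqref{eq:confine}, so $\bar y=0$. Also $\phi_{\beta_j}$ is bounded at $(z_j,w_{\beta_j}O_{\beta_j}jy_j)\to(\bar z,0)$, so $\bar z\in\overline D$.

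By \eqref{eq:invariance}, the forces of $\psi_{\beta_j}^{1/j}$ relative to $E$ are those of $\phi_{\beta_j}$. Theorem~\ref{thm:avg}, now applied with $E$, shows that $\widehat X^{\beta_j,1/j}$ converges to the deterministic solution of $\dot Z\in-A(Z)$, $Z(0)=z$. The other sequence converges to the corresponding solution for $A'$. The two solutions therefore coincide. For $z\in D_A\cap D_{A'}$, their right derivatives at zero are $-A(z)$ and $-A'(z)$. Hence $A=A'$, and Lemma~\ref{lem:compact} completes the induction.
\end{proof}

\section{Convergence in law of HalpernSGD}\label{sec:sgd}

To cover both constant steps and the tails of a single run, consider a sequence of runs $(X_n^j)_{n\ge0}$ of \eqref{eq:sgd}. All of them satisfy Assumption~\ref{ass:noise} with the same $\sigma,p,C_p$. Their coefficients depend on $j$ and satisfy
\begin{equation}\label{eq:array}
 \sup_n\eps_n\to0,\qquad\sum_n\eps_n^2=\infty,\qquad
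 \Bigl|\frac{\eps_{n+1}}{\eps_n}-1\Bigr|\le C\eps_n^2,\qquad
 \sup_n\Bigl|\frac{\alpha_n}{\eps_n^2}-\lambda\Bigr|\to0,
\end{equation}
with limits taken as $j\to\infty$. Put $s_n=\sum_{k<n}\eps_k^2$. For $s\in[s_n,s_{n+1})$, set $X^j(s)=X_n^j$ and $\beta_j(s)=1/\eps_n$.

The drift $\beta_j\nabla f$ has Lipschitz constant of order $1/\eps_n$, so the usual Gronwall comparison with a diffusion is of no use on this clock. Cocoercivity takes its place.

\begin{lemma}\label{lem:couple}
Assume \eqref{eq:array}, that $(X_0^j)$ is tight, that $\sigma$ is bounded, and that $\E_n\norm{U_n}^p\le C$. For all $T,\eta>0$, the runs can be coupled with solutions of
\[
 d\widehat X^j=-\beta_j(s)\nabla f(\widehat X^j)\,ds-\lambda(\widehat X^j-u)\,ds+\sigma(\widehat X^j)\,dW,\qquad\widehat X^j(0)=X_0^j,
\]
so that $\limsup_j\PP\bigl(\sup_{s\le T}\norm{X^j(s)-\widehat X^j(s)}>\eta\bigr)\le\eta$.
\end{lemma}

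\begin{proof}
We omit $j$ and, by conditioning, assume bounded initial values. By \eqref{eq:dissip} and It\^o's formula, both processes have bounded second moments and tight suprema on $[0,T+1]$.

Fix $\delta>0$ and divide the steps into blocks $\{n,\dots,n+m-1\}$ of a fixed length $m$. For one block, put
\[
 H=\sum\eps_k^2,\qquad\tau=\sum\eps_k\to0,\qquad\Xi=-\sum\eps_kU_k .
\]
Within the block, $\E_n\norm{X_k-X_n}\le C_m\eps_n(1+\norm{X_n})$. Choose $m$ by Lemma~\ref{lem:clt}, and apply that lemma conditionally on $\F_n$ on the event $\norm{X_n}\le\eps_n^{-1/2}$, whose probability tends to one. For large $j$ we can then construct $\Delta W$, with conditional law $N(0,HI)$ given the past, such that
\[
 \E\norm{\Xi-\sigma(X_n)\Delta W}^2\le\delta H .
\]
The construction uses a measurable choice of optimal couplings~\cite[Corollary 5.22]{Villani} and independent auxiliary randomness. Filling in the blocks with independent Brownian bridges defines $W$.

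Let $\Delta,\Delta'$ be the values of $X-\widehat X$ at the two ends of the block, and let $v(s)=\nabla f(X(s))-\nabla f(\widehat X(s))$. With integrals taken over the block,
\[
 \Delta'=\Delta-\Gamma+M+R,\qquad\Gamma=\int\beta v\,ds,\qquad M=\Xi-\int\sigma(\widehat X)\,dW,
\]
where $R$ collects the terms containing $\alpha_k$ or $\lambda$. Within a block, each process moves by at most $C_m\eps_n$ in $L^2$. Hence
\[
 \norm R_{L^2}\le CH\norm\Delta_{L^2}+o(H),\qquad
 \E\norm M^2\le CH\,\E\norm\Delta^2+C\delta H+o(H),
\]
with $C$ independent of $m$. Given the past, $M$ is centered and has second moment at most $CH$.

Put $I=\int\beta\norm v^2ds$ and $e(s)=X(s)-\widehat X(s)-\Delta$. By \eqref{eq:coco},
\[
 2\inner{\Delta}{v}\ge\tfrac2L\norm v^2-2\norm e\norm v\ge\tfrac1L\norm v^2-L\norm e^2 .
\]
Also $3\norm\Gamma^2\le3\tau I\le I/L$ for large $j$. The terms in $I$ therefore cancel, and
\[
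 \norm{\Delta'}^2\le\norm\Delta^2+2\inner\Delta M+\zeta,\qquad
 \zeta=L\int\beta\norm e^2ds+2\norm\Delta\norm R+3\norm M^2+3\norm R^2 .
\]
The first term of $\zeta$ has expectation at most $C_m\tau\eps_n^2=o(H)$. Thus $\E\zeta\le CH\,\E\norm\Delta^2+C\delta H+o(H)$.

Gronwall's lemma gives $\E\norm\Delta^2\le C\delta+o(1)$ at all block endpoints. Doob's inequality for $\sum\inner\Delta M$ then gives $\E\max\norm\Delta^2\le C\sqrt\delta+o(1)$ for $\delta\le1$. Finally, the largest oscillation of either process within a block tends to zero in probability. This follows from $\tau\to0$, the boundedness of $\sigma$, and $\sum_{s_k\le T+1}\E\norm{\eps_kU_k}^p\to0$. It remains to take $\delta$ small.
\end{proof}

\begin{theorem}\label{thm:process}
Suppose that Assumption~\ref{ass:noise} and \eqref{eq:array} hold, and that $X_0^j\Rightarrow Z(0)\in S$. If $a_{\beta_j(s)}\to A$ for every $s$, then $X^j(\cdot)$ converges in law, locally uniformly, to the solution of \eqref{eq:limit}. The hypothesis on the forces always holds when $f$ is definable. For constant steps, it holds along a subsequence for every convex $f$ with Lipschitz gradient.
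\end{theorem}

\begin{proof}
Let $S_1=\{x:\dist(x,S)\le1\}$ and $\widetilde\sigma=\sigma\circ P_{S_1}$. From the first exit from $S_1$ onward, replace the noise by $\widetilde\sigma(X_n)$ times fresh standard Gaussian vectors. As $f\le L/2$ on $S_1$, the modified runs satisfy the hypotheses of Lemma~\ref{lem:couple}. Apply Theorem~\ref{thm:avg} with $\phi_j=\beta_j(0)f$ and $\kappa_j=\beta_j/\beta_j(0)$; condition \eqref{eq:kappa} follows from \eqref{eq:array}. The modified runs converge to $Z$. Since $Z$ stays in $S$, they agree with the original runs on $[0,T]$ with probability tending to one. The last two assertions follow from Theorem~\ref{thm:tame} and Lemma~\ref{lem:compact}.
\end{proof}

For the last iterate we need one of two ergodicity conditions:
\begin{itemize}
\item[(E1)] $\lambda>0$, and $\sigma$ is constant on $S$;
\item[(E2)] $\sigma^\parallel(\sigma^\parallel)^*\succeq cI_E$ on $S$ for some $c>0$, and either $\lambda>0$ or both $S$ and $\sigma$ are bounded.
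\end{itemize}

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{ass:noise}, \eqref{eq:regime}, and one of \textup{(E1)}, \textup{(E2)} hold. If $f$ is definable, then \eqref{eq:limit}, with $A=\lim a_\beta$, has a unique invariant law $\pi$, and
\[
 X_n\Rightarrow\pi .
\]
Moreover, $X(s_n+\cdot)$ converges in law to the stationary solution of \eqref{eq:limit}. Without definability, the same conclusions hold along any $n_j\to\infty$ such that $a_{\beta_j}\to A$ whenever $\beta_j\asymp1/\eps_{n_j}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:tame}, it suffices to prove the last assertion. The sequence $(X_n)$ is tight by Lemma~\ref{lem:tight}. Fix $T$, and consider the window of indices $k$ with $T\le s_{n_j}-s_k\le T+1$. Its steps satisfy $\sum\eps_k\to\infty$. Let $\Omega_j$ be the event that the first iterate of the window has norm at most $R_j$. Summing \eqref{eq:dissip} over the window gives
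\[
 \sum\eps_k\,\E[f(X_k)\mathbf 1_{\Omega_j}]\le2R_j^2+C .
\]
Letting $R_j\to\infty$ slowly, we find indices $k_j$ in the windows with $f(X_{k_j})\to0$ in probability.

Every subsequence has a further subsequence along which $X_{k_j}\Rightarrow\nu$ and $s_{n_j}-s_{k_j}\to t\ge T$. The law $\nu$ is supported on $S$ and lies in a tight family independent of $T$. The tails starting at $k_j$ satisfy \eqref{eq:array}, with $\beta_j(s)\asymp1/\eps_{n_j}$ for each $s$. By Theorem~\ref{thm:process}, $X_{n_j}\Rightarrow\nu P_t$, where $(P_t)$ is the semigroup of \eqref{eq:limit}. As $T$ is arbitrary, Lemma~\ref{lem:ergodic} shows that every limit law of $X_{n_j}$ is $\pi$. A further application of Theorem~\ref{thm:process}, starting at $n_j$, gives convergence of the shifted process.
\end{proof}

\begin{remark}
Under (E2), the stationary solution has nonzero quadratic variation. In the setting of Theorem~\ref{thm:law}, the iterates then do not converge in probability to any limit, and in particular not to $P_S(u)$.
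\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Convex finite sums}

\begin{corollary}\label{cor:sum}
Let $f=N^{-1}\sum_{i=1}^Nf_i$ be definable and attain its minimum, where each $f_i$ is convex with Lipschitz gradient. At each step, use the gradient of one independently and uniformly sampled $f_i$. Then HalpernSGD with the schedule \eqref{eq:classical} converges in distribution to a law on $S$ that does not depend on $X_0$.
\end{corollary}

\begin{proof}
Let $\sigma$ have columns $N^{-1/2}(\nabla f_i-\nabla f)$. It is Lipschitz. Smooth convexity gives
\[
 \sum_i\norm{\nabla f_i(x)-\nabla f_i(0)}^2\le C\sum_i\bigl(f_i(x)-f_i(0)-\inner{\nabla f_i(0)}x\bigr)=CNf(x).
\]
Thus $\norm{U_n}^2\le C(1+f(X_n))$, and $\sigma$ is constant on $S$. Assumption~\ref{ass:noise} and (E1) hold, so Theorem~\ref{thm:law} applies. In the excluded case $S=\{0\}$, apply the result after adding a variable on which $f$ does not depend.
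\end{proof}

\subsection{Linear models}

For linear models there is no noise-induced drift, and definability is unnecessary.

\begin{corollary}
Let $f(x)=\sum_{i=1}^Nh_i(\inner{v_i}x)$, where each $h_i$ is convex with Lipschitz derivative, and let Assumption~\ref{ass:noise} hold. Then $a_\beta\to N_S$. Hence Theorems~\ref{thm:process} and~\ref{thm:law} hold, under their remaining hypotheses, with $A=N_S$.
\end{corollary}

\begin{proof}
Each summand is convex and the sum is constant on $S$, so each summand is affine on $S$. If $v_i\perp E$, the summand does not depend on $z$. Otherwise $h_i$ is affine on the open interval $\inner{v_i}D$, and the summand is affine near each point of $D$. Hence $\nabla_zf$ vanishes near each $z\in D$. By the Lipschitz bound, $\norm{\nabla_zf(z,y)}\le C_z\norm y^2f(z,y)$ for all $y$. Now \eqref{eq:conc} gives $a_\beta(z)\to0$, and $N_S$ is the admissible extension of zero.
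\end{proof}

\subsection{Isotropic noise}

Fix $z_0\in D$ and define the relative transversal volume
\[
 \rho_\beta(z)=\int_{E^\perp}e^{-\beta f(z,y)}dy\Big/\int_{E^\perp}e^{-\beta f(z_0,y)}dy,\qquad z\in D .
\]

\begin{corollary}\label{cor:iso}
Suppose that Assumption~\ref{ass:noise}, \eqref{eq:regime}, and \textup{(E2)} hold, with $\sigma\sigma^*=\vartheta I$ on $S$ for a constant $\vartheta>0$. If $f$ is definable, then $\rho_\beta$ converges on $D$ to a positive log-concave function $\rho$, and $X_n\Rightarrow\pi$, where
\[
 \pi(dz)\propto\mathbf 1_S(z)\,\rho(z)\,e^{-\lambda\norm{z-u}^2/\vartheta}\,dz .
\]
Without definability, $X_{n_j}\Rightarrow\pi$ provided that $\rho_{\beta_j}\to\rho$ whenever $\beta_j\asymp1/\eps_{n_j}$.
\end{corollary}

\begin{proof}
The frozen diffusion has stationary density proportional to $e^{-2\beta f(z,\cdot)/\vartheta}$. Thus $a_\beta$ is the gradient of $-\frac\vartheta2\log\rho_{2\beta/\vartheta}$. These functions vanish at $z_0$, are convex by Pr\'ekopa's theorem, and are locally equi-Lipschitz by \eqref{eq:barrier}. Their pointwise convergence is therefore equivalent to convergence of the forces.

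In the limit, $A+\lambda(\cdot-u^\parallel)=\partial\Phi$. Here $\Phi$ is the closure of the function equal to $-\frac\vartheta2\log\rho+\frac\lambda2\norm{\cdot-u}^2$ on $D$ and to $+\infty$ elsewhere in $E$; it is coercive. The Moreau envelopes of $\Phi-\min\Phi$ collapse onto $D$ with trivial transversal space, and their gradients converge to $\partial\Phi$. Their Gibbs laws converge to $\pi\propto e^{-2\Phi/\vartheta}$ by dominated convergence. Theorem~\ref{thm:avg}, applied to their stationary Langevin diffusions, shows that $\pi$ is invariant for \eqref{eq:limit}. Apply Theorem~\ref{thm:law}.
\end{proof}

\begin{example}\label{ex:sdp}
On symmetric $2\times2$ matrices, consider the semidefinite feasibility objective
\[
 f(X)=\tfrac12\dist(X,\mathbb S_+^2)^2+\tfrac12X_{22}^2,\qquad S=\{\operatorname{diag}(z,0):z\ge0\}.
\]
It is semialgebraic. For $X_{11}=z>0$, $X_{12}=\beta^{-1/4}y_1$ and $X_{22}=\beta^{-1/2}y_2$, the smallest eigenvalue is $\beta^{-1/2}(y_2-y_1^2/z+o(1))$. Hence
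\[
 \beta f\to\tfrac12(y_1^2/z-y_2)_+^2+\tfrac12y_2^2 .
\]
The functions are convex in $y$ and the limit is coercive, so the integrals of their negative exponentials converge. Substituting $y_1=\sqrt z\,y_1'$ gives $\rho(z)\propto\sqrt z$. With $u=0$, identity noise covariance, and the schedule \eqref{eq:classical}, the limit law has density proportional to $\sqrt z\,e^{-z^2}$. This density vanishes at $P_S(u)=0$. The transversal Hessian is degenerate throughout $D$.
\end{example}

\section{Comparison with related work}\label{sec:comparison}

\subsection{Colao--Foglia and Kassing--Weissmann--D\"oring}

Both \cite{CF} and \cite{KWD} work in Hilbert space and prove convergence to the anchor-selected minimizer when the anchor dominates the noise. In the present notation, the step condition in \cite[Theorem 2.2, (7)]{KWD} includes $\eps_n^2=o(\alpha_n)$. The comparison in \cite{CF} gives, for unbiased noise of bounded variance,
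\[
 \E\norm{e_{n+1}}^2\le(1-\alpha_n)\E\norm{e_n}^2+C\eps_n^2,
\]
where $e_n$ is the deviation from the deterministic orbit. Under their coefficient conditions, it yields convergence in probability to $P_S(u)$ when $\alpha_n/\eps_n^2\to\infty$. Theorem~\ref{thm:law} treats finite limits of this ratio, in finite dimension.

\subsection{Katzenberger and Li--Wang--Arora}

Katzenberger~\cite{Kat} obtained diffusion limits for processes forced onto a normally attracting manifold. Li, Wang and Arora~\cite{LWA} applied this to SGD and computed the noise-induced drift. Boursier, Pesme and Dragomir~\cite{BPD} studied the corresponding deterministic drift caused by weight decay. These results do not need convexity, but they require additional derivatives and a nondegenerate transversal Hessian. They do not cover Example~\ref{ex:sdp} or reflection at the boundary of $S$. The frozen diffusion \eqref{eq:frozen} is the usual object of averaging theory~\cite{Khas}; our argument needs neither a single fast scale nor a mixing estimate for it.

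\subsection{Reversible diffusions and Gibbs measures}

Ambrosio, Savar\'e and Zambotti~\cite{ASZ} proved stability of reversible diffusions under weak convergence of log-concave reference measures. This is the closest predecessor of Theorem~\ref{thm:avg}, and corresponds to constant isotropic noise. Larsson~\cite{Larsson} studies isotropic Langevin dynamics along the zero set of a real-analytic potential, without convexity, and notes that his methods do not immediately extend to nonsymmetric diffusions. Zhang, Mao and Mukherjee~\cite{ZMM} obtain scaling limits of the invariant law of constant-step SGD at flat minima. Limits of Gibbs measures were studied by Hwang~\cite{Hwang}. Example~\ref{ex:counter} is a convex counterpart of the chaotic temperature dependence of van Enter and Ruszel~\cite{vER}.

\subsection{Summary of assumptions and conclusions}

\begin{center}\small
\begin{tabular}{@{}p{.12\textwidth}p{.28\textwidth}p{.25\textwidth}p{.26\textwidth}@{}}
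\toprule
Reference & Objective & Noise & Conclusion\\
\midrule
\cite{CF,KWD} & Smooth convex, Hilbert space & Dominated by the anchor & Convergence to $P_S(u)$\\
\cite{Kat,LWA} & Nondegenerate manifold of minimizers & General covariance & Diffusion on the manifold\\
\cite{ASZ} & Convex, convergent Gibbs laws & Reversible diffusion & Stability of the process\\
This paper & Smooth convex and definable on $\R^d$ & Assumption~\ref{ass:noise} & Diffusion on $S$; limit law under (E1) or (E2)\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For definable smooth convex objectives and the noise considered here, HalpernSGD in the regime \eqref{eq:regime} moves along the solution set as a reflected diffusion. Under (E1) or (E2), it selects a probability law on that set. Convexity suffices for averaging along subsequences, and definability makes the averaged force converge.

The proofs give no rate of convergence, and they use finite dimension through the relative interior of $S$. Rates for semialgebraic objectives and an extension to Hilbert space are not addressed here.

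\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:clt}
Let $p>2$ and $C,\delta>0$. There is $m$ with the following property. Let $\xi_1,\dots,\xi_m$ be martingale differences in $\R^d$ and let $\Sigma\succeq0$ be deterministic. Suppose that, for all $k$,
\[
 \E\norm{\xi_k}^p\le C,\qquad\E\norm{\E[\xi_k\xi_k^*\mid\xi_1,\dots,\xi_{k-1}]-\Sigma}\le1/m .
\]
Then the squared $2$-Wasserstein distance between the law of $m^{-1/2}\sum\xi_k$ and $N(0,\Sigma)$ is at most $\delta$.
\end{lemma}

\begin{proof}
Otherwise take a counterexample for each $m$, and a subsequence along which $\Sigma$ converges. The conditional covariances of the normalized sums converge in $L^1$, and Lyapunov's condition holds. The martingale central limit theorem~\cite{HH} gives weak convergence to the Gaussian limit. Second moments also converge, so the Wasserstein distance tends to zero, a contradiction.
\end{proof}

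\begin{lemma}\label{lem:tight}
Under Assumption~\ref{ass:noise} and \eqref{eq:regime}, the sequence $(X_n)$ is tight if $\lambda>0$, or if $S$ and $\sigma$ are bounded.
\end{lemma}

\begin{proof}
If $\lambda>0$, then \eqref{eq:dissip} bounds $\E\norm{X_n}^2$. In the other case, put $V_n=(1+\norm{X_n}^2)^{1/2}$ and $\zeta_n=V_{n+1}-\E_nV_{n+1}$, so that $\E\zeta_n^2\le C\eps_n^2$. Since $S$ is bounded, $f$ grows at least linearly. Jensen's inequality and \eqref{eq:dissip} give constants $c,R,n_0$ such that $\eps_n\le1$ and $\E_nV_{n+1}\le\max\{V_n,R\}-c\eps_n$ for $n\ge n_0$. By iteration,
\[
 V_n\le\max\{V_{n_0},R\}+\max_{n_0\le k\le n}\sum_{i=k}^{n-1}(\zeta_i-c\eps_i).
\]
Group the indices $k$ according to $2^l\le1+\sum_{i=k}^{n-1}\eps_i<2^{l+1}$. By Doob's inequality, the last maximum exceeds $t$ with probability at most $\sum_{l\ge0}C2^l(t+c(2^l-1))^{-2}$. This tends to zero as $t\to\infty$, uniformly in $n$.
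\end{proof}

\begin{lemma}\label{lem:ergodic}
Let $A$ be the limit of $a_{\beta_j}$ for some $\beta_j\to\infty$, and assume \textup{(E1)} or \textup{(E2)}. Then \eqref{eq:limit} has a unique invariant law $\pi$, and $\nu P_t\Rightarrow\pi$ uniformly over tight families of laws $\nu$ on $S$.
\end{lemma}

\begin{proof}
Suppose first that $\lambda>0$. Approximate $Z$, started at $z\in S$, by the diffusions of Theorem~\ref{thm:avg} with potential $\beta_jf$ and noise $\sigma\circ P_S$. It\^o's formula and Fatou's lemma give
\[
 \E\norm{Z(t)}^2\le e^{-\lambda t}\norm z^2+C .
\]
If $S$ is bounded, such a bound with a positive exponent is trivial.

Under (E1), $A$ is monotone by \eqref{eq:mono}. By \eqref{eq:pair} with $\omega=0$, two solutions with the same noise satisfy $\norm{Z(t)-Z'(t)}\le e^{-\lambda t}\norm{Z(0)-Z'(0)}$. The conclusion follows.

Under (E2), we use coupling by change of measure, as in~\cite{ATW}. Start $Z,Z'$ at $z,z'$, with $\norm{z-z'}\le R$, and use the same Brownian motion. Add the drift $k(Z-Z')/\norm{Z-Z'}$ to $Z'$ until the meeting time $\tau$, and let the processes agree afterward. Before $\tau$, \eqref{eq:pair} and It\^o's formula give
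\[
 d\norm{Z-Z'}\le(C\norm{Z-Z'}-k)\,ds+dM
\]
for a martingale $M$. Hence $ke^{-C}\E[\tau\wedge1]\le R$, and $\PP(\tau\le1)\ge1/2$ for a suitable $k=k(R)$. By Girsanov's theorem, the law of $Z'(1)$ has relative entropy at most $k^2/(2c)$ with respect to $P_1(z',\cdot)$.

If $P_1(z,B)\ge3/4$, then $\PP(Z'(1)\in B)\ge1/4$, and the entropy bound gives $P_1(z',B)\ge c_R>0$. Thus the total variation distance between $P_1(z,\cdot)$ and $P_1(z',\cdot)$ is bounded away from one on bounded sets. Together with the moment bound, this is the hypothesis of Harris' theorem~\cite{HMS}. That theorem gives a unique $\pi$ and $\norm{P_t(z,\cdot)-\pi}_{\mathrm{TV}}\le Ce^{-c't}(1+\norm z^2)$ for some $c'>0$.
\end{proof}

\section{A counterexample}

\begin{example}\label{ex:counter}
Let $\theta\colon\R\to[0,\infty)$ be convex and $C^\infty$, vanish exactly on $(-\infty,0]$, and be affine for large arguments. Put $h_k(z)=1+(-1)^kz/2$ and
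\[
 f(z,y)=\theta(z-1)+\theta(-z-1)+\sum_{k\ge1}2^{-k^2}\bigl[\theta(4^ky-h_k(z))+\theta(-4^ky-h_k(z))\bigr].
\]
Since $\sum_k2^{-k^2}4^{km}<\infty$ for every $m$, this function is convex and $C^\infty$, with Lipschitz gradient. Its solution set is $S=[-1,1]\times\{0\}$.

Let $|z|<1$, $\beta\asymp2^{k^2+k}$, and $y=4^{-k}v$, and consider the series for $\beta f$. The terms with index below $k$ vanish for $|v|\le2$. Those with index above $k$ sum to $O(2^{-k}|v|)$. The $k$th term is of order $2^k\theta(|v|-h_k(z))$. By dominated convergence,
\[
 4^k\int e^{-\beta f(z,y)}dy-2h_k(z)\to0 .
\]
With $z_0=0$, it follows that $\rho_\beta\to1+z/2$ along even $k$, and $\rho_\beta\to1-z/2$ along odd $k$.

Take $u=0$, independent standard Gaussian errors, and the schedule \eqref{eq:classical}. Put $n_k=4^{k^2+k}$. By Corollary~\ref{cor:iso}, $X_{n_k}$ converges in law along even and odd $k$ to the laws on $S$ with densities proportional to
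\[
 (1+z/2)e^{-z^2}\qquad\text{and}\qquad(1-z/2)e^{-z^2},
\]
respectively. Hence $(X_n)$ does not converge in distribution. The same holds for plain SGD with $\eps_n=n^{-1/2}$, where the two densities are proportional to $1\pm z/2$.
\end{example}

\end{document}
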